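# A Sharp Threshold for the Sensitivity of the Eirola–Nevanlinna Iteration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Eirola–Nevanlinna method solves $Ax=b$ while improving an approximate inverse $H_0$ by rank-one updates. Let the data be real, the arithmetic exact, and $|I-AH_0|\le\rho<1$. We show that the $k$th residual is a Lipschitz function of the initial residual (of length at most one) and of $AH_0$, uniformly in $k$ and in the dimension, if and only if $\rho\le 1/2$. For $\rho\ge1/2$ the best Lipschitz constant is $(2\rho^2/(1-\rho))^k$, to within a factor of 25. Above the threshold the dependence is still uniformly Hölder, and the best exponent is of order $1-\rho$. For GMRES, under perturbations of the initial residual, the threshold is $1/3$.

## 1. FORMULATION OF THE PROBLEM

In this note we determine how far the continuity theorem of Eirola and Nevanlinna [3, Theorem 2.2] extends from one step of their method to a whole run.

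Let $A$ be a real nonsingular $n\times n$ matrix, and put $r_k=b-Ax_k$ and $E_k=I-AH_k$. Starting from real $x_0$ and $H_0$, the method computes

$$u_k=H_kE_kr_k,\qquad H_{k+1}=H_k+\frac{u_k(Au_k)^*E_k}{|Au_k|^2},\qquad x_{k+1}=x_k+H_{k+1}r_k .$$

Here $|\cdot|$ is the Euclidean or spectral norm, and $|\cdot|_F$ will denote the Frobenius norm. If $E_kr_k=0$, the update is omitted and all later residuals vanish. Write

$$E=E_0,\qquad \xi_k=E_kr_k,\qquad p_k=Au_k=(I-E_k)\xi_k,\qquad c_k=p_k/|p_k| .$$

By [3, Theorem 2.1] the $c_k$ are orthonormal, and with $Q_k=I-\sum_{i<k}c_ic_i^*$ one has

$$E_k=Q_kE,\qquad r_{k+1}=Q_{k+1}\xi_k=E_{k+1}\xi_k. \tag{1.1}$$

Thus $r_k$ depends only on $(E,r_0)$, and it is homogeneous in $r_0$.

Fix $0<\rho<1$, and call a real pair $(E,r_0)$ *admissible* if $|E|\le\rho$ and $|r_0|\le1$. For such a pair every $H_k$ is nonsingular, and

$$|r_{k+1}|\le\rho|\xi_k|\le\rho^2|r_k|,\qquad (1-\rho)|\xi_k|\le|p_k|\le2|\xi_k|. \tag{1.2}$$

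Let $L_k(\rho)$ be the least constant such that

$$|\tilde r_k-r_k|\le L_k(\rho)\,\Delta,\qquad \Delta:=|\tilde r_0-r_0|+|\tilde E-E|, \tag{1.3}$$

for any two admissible pairs, in any dimension. For fixed $A$ and $b$, (1.3) gives

$$|\tilde x_k-x_k|\le\kappa(A)L_k(\rho)\big(|\tilde x_0-x_0|+|\tilde H_0-H_0|\big).$$

Theorem 2.2 of [3] is a first-order estimate for a single step. Its constants contain $\kappa(A)$ and $1/|Au_k|$, so iterating it gives no bound that is uniform in $k$. We shall see that $L_k(\rho)$ is bounded in $k$ exactly when $\rho\le1/2$.

The later studies of the method known to us, such as [8, 9], deal with its convergence, its implementation, and its relation to GMRES and Broyden's methods. Condition numbers of Krylov bases are treated in [1], and the Jacobian of the conjugate gradient iterates in [4]. The papers [2, 6] bound the growth of the GMRES residual norm when the matrix is perturbed. Experiments in [5] show that derivatives of GMRES iterates can diverge while the iterates converge. We have not found a sharp threshold in the literature for either method.

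Our tools are the Schwarz–Pick lemma, Harnack's inequality, and von Neumann's inequality [7]. The last says that $|q(S)|\le\max_{|\zeta|=1}|q(\zeta)|$ for a polynomial $q$ and a matrix with $|S|\le1$.

## 2. THE LIPSCHITZ CONSTANTS

Set

$$\Lambda=\frac{2\rho^2}{1-\rho},\qquad \lambda=\max(2\rho,\Lambda).$$

Both equal 1 at $\rho=1/2$, and $\lambda=\Lambda$ exactly when $\rho\ge1/2$.

**THEOREM 2.1.** *Let $k\ge1$.*

(a) *If $1/2\le\rho<1$, then $L_k(\rho)\le25\Lambda^k$.*

(b) *If $0<\rho\le1/2$, then $L_k(\rho)\le25(2\rho)^{k-1}$.*

(c) *For $0<\rho<1$ one has $L_k(\rho)\ge\Lambda^k$. This holds even if $\tilde E=E$ is required to be symmetric of order $k+1$.*

*In particular, $\sup_kL_k(\rho)<\infty$ if and only if $\rho\le1/2$.*

*Proof.* We first reduce (a) and (b) to an estimate of derivatives. The residual $r_k$ is smooth in $(E,r_0)$ where $\xi_0,\dots,\xi_{k-1}\ne0$. It is continuous elsewhere too: if $j<k$ is the first index with $\xi_j=0$, then $\xi_j$ is continuous at that point, and $|r_k|\le|\xi_j|$.

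Join two admissible pairs by a segment parametrized by $[0,1]$. All its points are admissible. Along it $\xi_j$, $Q_j$, $r_j$ agree with rational functions off a finite set, as long as no earlier $\xi_i$ vanishes identically. So either $r_k\equiv0$, or $\xi_0,\dots,\xi_{k-1},r_k$ are nonzero off a finite set. It suffices to bound the derivative $\dot r_k$ at such points in terms of $\Delta=|\dot r_0|+|\dot E|$.

Put $F=E/\rho$. For complex $|\zeta|<1$ define

$$f_j(\zeta)=(I-\zeta Q_jF)^{-1}c_j,\qquad m_j(\zeta)=c_j^*f_j(\zeta),\qquad t_j=|(Q_{j+1}F)^2c_j| .$$

**LEMMA 1.** *One has $m_j(\zeta)=1/(1-\zeta\varphi_j(\zeta))$, where $\varphi_j$ is analytic, real on the real axis, and $|\varphi_j|\le1$. Moreover,*

$$(I-E_{j+1})r_{j+1}=m_j(\rho)E_{j+1}p_j, \tag{2.1}$$

$$t_jc_{j+1}=(Q_{j+1}F)^2c_j,\qquad |p_{j+1}|=\rho^2m_j(\rho)\,t_j|p_j|, \tag{2.2}$$

$$4\rho^2m_j(\rho)\le\lambda\, m_j(1/2). \tag{2.3}$$

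*Proof.* From $|f_j-c_j|\le|f_j|$ we get $\operatorname{Re}m_j\ge1/2$, that is, $|1-1/m_j|\le1$. Since $m_j(0)=1$, Schwarz's lemma gives $\varphi_j$.

As $\xi_j=(I-E_j)^{-1}p_j$, we have $\langle c_j,\xi_j\rangle=m_j(\rho)|p_j|$. Hence $r_{j+1}=\xi_j-m_j(\rho)p_j$. Applying $Q_{j+1}(I-E)$ gives (2.1), and then applying $E_{j+1}$ gives (2.2).

For $0\le\zeta<1$, the Schwarz–Pick lemma for the half plane and the bound $(1-\zeta)m_j\le1$ give

$$|m_j'|\le\frac{2m_j-1}{1-\zeta^2}\le\frac{m_j}{1-\zeta}.$$

Thus $m_j(\rho)/m_j(1/2)$ is at most $1/(2(1-\rho))$ for $\rho\ge1/2$, and at most $2(1-\rho)$ for $\rho\le1/2$. Since $8\rho^2(1-\rho)\le2\rho$, (2.3) follows. ∎

The next inequality is where the number $1/2$ enters. We write $x_+=\max(x,0)$ for real $x$.

**LEMMA 2.** *Let $\varphi$ be analytic in the unit disc, real on the real axis, and bounded by 1 in modulus. Put $a=\varphi(0)$, $h=\varphi'(0)$, $d=1-a^2$, and $K=\max_{|\zeta|=1}|\zeta^2-a\zeta-h|$. If $d>0$, then*

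$$K^2+3(d-h^2)+d\,(2d+2h-1)_+\le4\big(2-\varphi(1/2)\big)^2 .$$

*Proof.* As in Schur's algorithm, write $\varphi=(a+\zeta\psi)/(1+a\zeta\psi)$, where $|\psi|\le1$ and $\psi(0)=\gamma:=h/d$. By Schwarz–Pick, $\psi(1/2)\le(2\gamma+1)/(\gamma+2)$. The function $(a+x)/(1+ax)$ increases in both variables on $(-1,1)^2$. So with $\alpha=|a|$ we get

$$1-\varphi(1/2)\ge\eta:=\frac{3(1-\alpha)}{\nu},\qquad \nu:=4+\alpha+2\gamma(1+\alpha)\in(0,\,6+3\alpha].$$

Expanding the square shows that $K^2=(1+h)^2+\alpha^2+J$, where

$$J=\max_{0\le u\le1}\big(2\alpha(1-h)u-4hu^2\big).$$

It therefore suffices to prove

$$R:=2h(1-h)-2\alpha^2+J+d\,(2d+2h-1)_+\le8\eta+4\eta^2 .$$

*Case 1: $4h\le\alpha(1-h)$.* Here $h\le1/5$, and the maximum in $J$ is attained at $u=1$. The last term of $R$ is at most

$$(1-\alpha)(1+\alpha)\big(\tfrac75-2\alpha^2\big)_+\le\tfrac95(1-\alpha).$$

The other terms add up to $2\alpha(1-\alpha)-2h(1+\alpha)-2h^2$. Since $2h=(1-\alpha)(\nu-4-\alpha)$,

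$$\frac{R-8\eta}{1-\alpha}\le\frac{29}5+7\alpha+\alpha^2-(1+\alpha)\nu-\frac{24}\nu\le\frac{29}5+7\alpha+\alpha^2-\sqrt{96(1+\alpha)} .$$

The last expression is convex in $\alpha$, and it is negative at $0$ and at $1$ (note that $13.8^2<192$).

In the remaining cases $4h>\alpha(1-h)$, and so $J=\alpha^2(1-h)^2/(4h)\le\alpha(1-h)$.

*Case 2: $4h>\alpha(1-h)$ and $2d+2h\le1$.* Then

$$R\le(1-h)(2h+\alpha)-2\alpha^2\le\tfrac98-2\alpha^2\le\tfrac83(1-\alpha)\le8\eta .$$

*Case 3: $4h>\alpha(1-h)$ and $2d+2h>1$.* Maximizing over all real $h$ gives

$$R\le h(2-\alpha+2d)-2h^2+\alpha-2\alpha^2+d(2d-1)\le3-\tfrac{55}8\alpha^2+\tfrac12\alpha^3+\tfrac52\alpha^4 .$$

Subtracting the right side from $4-\frac92\alpha$ leaves

$$\big(1-\tfrac94\alpha\big)^2+\alpha^2\big(\tfrac{29}{16}-\tfrac12\alpha-\tfrac52\alpha^2\big).$$

On $[0,3/4]$ both terms are nonnegative. On $[3/4,1]$ their sum is concave, and it equals $3/8$ at $1$. Hence $R\le4-\frac92\alpha$.

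On the other hand, $\nu\le6+3\alpha$ gives $8\eta+4\eta^2\ge36/(2+\alpha)^2-4$. This is at least $4-\frac92\alpha$, because the arithmetic–geometric mean inequality yields

$$\frac{36}{(2+\alpha)^2}+\frac92(2+\alpha)\ge\frac{27}{4^{1/3}}>17 .\qquad ∎$$

We measure the motion of the stored vectors by

$$X_j=-Q_j\dot Q_j,\qquad y_j=Q_{j+1}\dot c_j,\qquad W_j=\big(|y_j|^2+2|X_j|_F^2\big)^{1/2}.$$

Differentiating the relations $Q_j^2=Q_j$, $Q_jc_j=c_j$, $|c_j|=1$, and $Q_{j+1}=Q_j-c_jc_j^*$ gives $X_jQ_j=0$ and

$$\dot Q_j=-X_j-X_j^*,\qquad \dot c_j=y_j-X_j^*c_j,\qquad X_{j+1}=Q_{j+1}X_j+y_jc_j^* . \tag{2.4}$$

In particular,

$$|\dot Q_{j+1}|=|X_{j+1}|\le|X_{j+1}|_F\le W_j. \tag{2.5}$$

**LEMMA 3.** *If $\xi_0,\dots,\xi_{j+1}\neq0$, then*

$$t_jW_{j+1}\le\frac4{m_j(1/2)}\,W_j+2|\dot F| .$$

*Proof.* Write $c,y,X,t,W,m$ for the quantities with index $j$. Put $P=I-Q_j$, $Q=Q_{j+1}$, $T=QFQ$, and $S=T^*$. Using $I=cc^*+Q+P$, decompose

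$$Fc=ac+w+g,\qquad Fw=hc+v+g',$$

with $w,v$ in the range of $Q$ and $g,g'$ in the range of $P$. Then $v=Tw=tc_{j+1}$. With $d=1-a^2$, the bound $|F|\le1$ gives

$$0<|w|^2\le d,\qquad t^2+|g|^2+|g'|^2\le d-h^2. \tag{2.6}$$

Also $m(\zeta)=1+a\zeta+(a^2+h)\zeta^2+\cdots$, so that $\varphi_j(0)=a$ and $\varphi_j'(0)=h$.

Let $q(\zeta)=\zeta^2-a\zeta-h$. Differentiation of $v=QFQFc$ gives

$$Q\dot v=-X_{j+1}Fw-QF(X_{j+1}+X_{j+1}^*)Fc+TF\dot c+\epsilon,\qquad|\epsilon|\le2|\dot F| .$$

By (2.4) this is

$$Q\dot v=q(T)y-\langle w,y\rangle w-TXg-QXg'-QFX^*w-TFX^*c+\epsilon. \tag{2.7}$$

Since $ty_{j+1}=Q_{j+2}\dot v$, there is a $z$ in the range of $Q_{j+2}$ with $|z|\le1$ and $\langle z,\dot v\rangle=t|y_{j+1}|$. Note that $\langle w,Sz\rangle=\langle v,z\rangle=0$. Put

$$\tau=\langle w,z\rangle,\qquad l_0=PF^*z,\qquad l_1=PF^*(S-aI)z .$$

Then (2.7) becomes

$$t|y_{j+1}|=\langle G,y\rangle-\operatorname{tr}(Z^*X)+\langle z,\epsilon\rangle,$$

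where

$$G=q(S)z-\tau w,\qquad Z=(Sz)g^*+z(g')^*+wl_0^*+c(l_1+al_0)^* .$$

With $N^2=|G|^2+\frac12|Z|_F^2$ we have $t|y_{j+1}|\le NW+2|\dot F|$. Together with (2.5) this gives

$$tW_{j+1}\le(N^2+2t^2)^{1/2}\,W+2|\dot F|. \tag{2.8}$$

It remains to estimate $N$. The vector $c$ is orthogonal to $Sz$, $z$, and $w$, and $a^2+|w|^2\le1$. Hence

$$\begin{aligned}\tfrac12|Z|_F^2&\le\tfrac12\big(|g|+|g'|+|w||l_0|\big)^2+\tfrac12\big(|l_1|+|a||l_0|\big)^2\\&\le(|g|+|g'|)^2+|l_0|^2+|l_1|^2 .\end{aligned}\tag{2.9}$$

Next, $\langle w,q(S)z\rangle=\langle Tv,z\rangle-h\tau$ and $|\langle Tv,z\rangle|\le t$. Therefore

$$|G|^2\le|q(S)z|^2+t^2+(1+2h+|w|^2)\tau^2. \tag{2.10}$$

To bound $q(S)z$ we use a truncated form of the standard dilation of a contraction [7]. Let $V$ be the range of $Q$, and let $D=(I-Q)F^*$. The map

$$\hat S(z_0,z_1,z_2)=(Sz_0,\,Dz_0,\,z_1)$$

is a contraction on $V\oplus V^\perp\oplus V^\perp$, and

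$$q(\hat S)(z,0,0)=\big(q(S)z,\;D(S-aI)z,\;Dz\big)=\big(q(S)z,\;l_1-a\tau c,\;l_0+\tau c\big).$$

With $K$ as in Lemma 2, von Neumann's inequality gives

$$|q(S)z|^2+|l_0|^2+|l_1|^2+(1+a^2)\tau^2\le K^2. \tag{2.11}$$

Combining (2.9)–(2.11), and using (2.6) and $\tau^2\le d$, we obtain

$$\begin{aligned}N^2+2t^2&\le K^2+3t^2+(|g|+|g'|)^2+(|w|^2+2h-a^2)\tau^2\\&\le K^2+3(d-h^2)+d\,(2d+2h-1)_+ .\end{aligned}$$

By Lemma 2 this is at most $4(2-\varphi_j(1/2))^2=(4/m(1/2))^2$. The claim follows from (2.8). ∎

We now return to the theorem.

(a), (b): Put $Y_j=|p_j|W_j$ and $Y_{-1}=0$. Since $p_0=(E-E^2)r_0$, we have $Y_0\le|\dot p_0|\le3\Delta$. Also $m_j(\rho)|p_j|\le|\xi_j|\le\rho^{2j+1}$. So (2.2), (2.3), and Lemma 3 give

$$Y_{j+1}\le\lambda Y_j+2\rho^{2j+2}\Delta .$$

As $\rho^2\le\lambda/4$, it follows that $Y_j\le4\lambda^j\Delta$ for $j<k$.

Differentiate $r_{j+1}=Q_{j+1}\xi_j$ and $\xi_j=Q_jEr_j$. By (2.5) and (1.2),

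$$|\dot r_{j+1}|\le\rho|\dot r_j|+\frac{Y_j+\rho^2Y_{j-1}}{1-\rho}+\rho^{2j}\Delta. \tag{2.12}$$

The last two terms add up to at most $6\lambda^j\Delta/(1-\rho)$. Since $\rho\le\lambda/2$, we conclude that

$$|\dot r_k|\le\Big(\rho^k+\frac{12\lambda^{k-1}}{1-\rho}\Big)\Delta .$$

Finally, $1/(1-\rho)$ is at most $2\Lambda$ in case (a) and at most $2$ in case (b).

(c): Fix $0<a<\rho$. By induction on $k\ge0$ we construct a vector $r_0$ and a symmetric nonsingular $E$ of order $k+1$, with $|E|<\rho$, such that:

- $E$ has a simple eigenvalue $-\sigma$, as close to $-a$ as we please, with unit eigenvector $\ell$;
- $\langle\ell,r_0\rangle\ne0$, and $\langle\ell,r_k\rangle/\langle\ell,r_0\rangle$ is as close to $(2a^2/(1-a))^k$ as we please.

For $k=0$ take $E=(-a)$ and $r_0=1$. Given $E',r_0',\ell',\sigma'$ for $k-1$, put

$$w=(I-E')r_0',\qquad E=\begin{pmatrix}a&\beta w^*\\ \beta w&E'\end{pmatrix},\qquad r_0=(E-E^2)^{-1}e_0,$$

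where $e_0$ is the first coordinate vector and $\beta>0$ is small. Then $p_0=e_0$, and $E_1$ acts on $e_0^\perp$ as $E'$. By (2.1), $r_1=m_0(\rho)\beta\,(0,r_0')$. From there on the run is a multiple of the run for $(E',r_0')$, so

$$r_k=m_0(\rho)\beta\,(0,r'_{k-1}).$$

As $\beta\to0$ we have $m_0(\rho)\to1/(1-a)$, $\sigma\to\sigma'$, and $\ell=(\ell_0,\hat\ell)\to(0,\ell')$. The first row of $E\ell=-\sigma\ell$ gives $\ell_0=-\beta\langle w,\hat\ell\rangle/(a+\sigma)$. Hence

$$\langle\ell,r_0\rangle=-\frac{\ell_0}{\sigma(1+\sigma)}=\frac{\beta\langle\ell',r_0'\rangle}{\sigma'(a+\sigma')}\,(1+o(1)).$$

In the limit the ratio is thus multiplied by $\sigma'(a+\sigma')/(1-a)$. This completes the induction.

Normalize $|r_0|=1$, and put $\tilde E=E$ and $\tilde r_0=r_0-\langle\ell,r_0\rangle\ell$. The second run stays in the $k$-dimensional invariant subspace $\ell^\perp$, so $\tilde r_k=0$ by (1.1). Therefore $L_k(\rho)\ge|\langle\ell,r_k\rangle|/|\langle\ell,r_0\rangle|$. Letting $a\to\rho$ gives (c). ∎

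Corollary 2.1 of [3] says that when the method terminates, a sufficiently small change in $H_0$ leaves a small residual at that step. We can now say how small the change has to be.

**COROLLARY 2.1.** *Let $1/2\le\rho<1$ and $k\ge1$. If $(E,r_0)$ and $(\tilde E,r_0)$ are admissible and $\tilde r_k=0$, then $|r_k|\le25\Lambda^k|E-\tilde E|$. The factor $25$ cannot be replaced by any number below $1/3$, even for symmetric matrices.*

*Proof.* The bound is Theorem 2.1(a). In the example for (c), let $U$ be the plane rotation that takes $\tilde r_0$ to a positive multiple of $r_0$, and put $\tilde E=UEU^*$. Then $r_0$ lies in a $k$-dimensional invariant subspace of $\tilde E$, so the run for $(\tilde E,r_0)$ has terminated by step $k$. Moreover $|\tilde E-E|\le2|U-I|\le3|\langle\ell,r_0\rangle|$. ∎

## 3. ABOVE THE THRESHOLD

The residuals in the preceding example are extremely small. One might therefore hope that the large Lipschitz constants have little effect on finite perturbations. To measure that effect, let $\theta(\rho)$ be the supremum of those $\theta\in[0,1]$ for which

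$$|\tilde r_k-r_k|\le C\Delta^\theta$$

holds for all admissible pairs, with $C$ independent of $k$ and $n$. By Theorem 2.1, $\theta(\rho)=1$ for $\rho\le1/2$.

**THEOREM 3.1.** *For $1/2<\rho<1$,*

$$\frac{1-\rho}4\le\theta(\rho)\le\inf_{0<a<\rho}\ \frac{\log\dfrac{1-a}{\rho(\rho-a)}}{\log\dfrac{\rho+a}{\rho-a}} . \tag{3.1}$$

*In particular, $\theta(\rho)<1$ and $\theta(\rho)\le4(1-\rho)$.*

*Proof.* For the upper bound fix $0<a<\rho$, and put $s=\sqrt{\rho(\rho-a)}$. Take $0<\sigma<\rho$ with $\sigma(a+\sigma)>s^2$. On the basis $e_0,\dots,e_{2k}$ define the bidiagonal matrix

$$Ee_{2j}=se_{2j+1},\qquad Ee_{2j+1}=ae_{2j+1}+s_je_{2j+2}\quad(0\le j<k),\qquad Ee_{2k}=-\sigma e_{2k},$$

where $s_j=s$ for $j<k-1$ and $s_{k-1}=s'$. Its nonzero entries form the blocks

$$\begin{pmatrix}s&a\\0&s\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}s&a&0\\0&s'&-\sigma\end{pmatrix},$$

which occupy disjoint rows and columns. The first has singular values $\rho$ and $\rho-a$. The second has norm below $\rho$ when $s'=0$. So we can fix $s'>0$, independent of $k$, such that $|E|\le\rho$.

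Take $r_0=(I-E)^{-1}e_0$, so that $p_0=se_1$. The matrices $Q_jE$ stay triangular, and Lemma 1 gives $c_j=e_{2j+1}$ and $m_j(\rho)=1/(1-a)$ for $j<k$. By (2.1),

$$r_k=C_0\Big(\frac{s^2}{1-a}\Big)^ke_{2k},\qquad C_0=\frac{s'}{s(1+\sigma)} .$$

Let $\ell^*E=-\sigma\ell^*$ with $\ell_{2k}=1$. Then

$$\ell_{2j+1}=-\frac{s_j}{a+\sigma}\,\ell_{2j+2},\qquad \ell_{2j}=-\frac s\sigma\,\ell_{2j+1}.$$

Hence $|\ell|$ is bounded independently of $k$, and

$$\delta:=\langle\ell,r_0\rangle=\frac{\ell_0}{1+\sigma}=C_0\Big(\frac{s^2}{\sigma(a+\sigma)}\Big)^k .$$

The vector $\tilde r_0=r_0-\delta e_{2k}$ lies in the invariant subspace $\ell^\perp$, and so does every residual of its run. Therefore

$$|\tilde r_k-r_k|\ge\frac{\langle\ell,r_k\rangle}{|\ell|}=\frac{C_0}{|\ell|}\Big(\frac{s^2}{1-a}\Big)^k .$$

Both initial residuals are bounded independently of $k$, so a fixed scaling makes the pairs admissible. Letting $k\to\infty$ and then $\sigma\to\rho$ gives the upper bound in (3.1).

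The quotient in (3.1) is below 1 when $\rho(\rho+a)>1-a$, and this holds for $a$ near $\rho$. For $a=\rho/2$ the quotient is

$$\frac{\log\big((2-\rho)/\rho^2\big)}{\log3}\le\frac{1+4\log2}{\log3}\,(1-\rho)\le4(1-\rho).$$

For the lower bound put $\theta=(1-\rho)/4$, and differentiate along a segment as before. Below, $C$ denotes constants that depend only on $\rho$. Let

$$\pi_j=\prod_{i<j}t_i,\qquad \Phi_j(\zeta)=\pi_j\prod_{i<j}m_i(\zeta).$$

We first bound $\Phi_j$. With $Q=Q_{i+1}$ we have $Qf_i=f_i-m_ic_i=\zeta QFf_i$, and so

$$(I-\zeta QF)Qf_i=\zeta m_iQFc_i .$$

Applying $QF$ gives $QFQf_i=\zeta m_it_if_{i+1}$. Since $|Qf_i|\le|\zeta||f_i|$, it follows that $t_i|m_i||f_{i+1}|\le|f_i|$. Consequently

$$|\Phi_j(\zeta)|\le\frac{|f_0|}{|f_j|}\le\frac2{1-|\zeta|}.$$

In the disc $|\zeta|\le(1+\rho)/2$ the function $\Phi_j$ has no zeros and is bounded by $B=4/(1-\rho)$. Harnack's inequality for $\log(B/|\Phi_j|)$ gives

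$$\log\frac B{\Phi_j(\rho)}\ge\frac{1-\rho}{1+3\rho}\,\log\frac B{\pi_j},$$

and hence $\Phi_j(\rho)\le B\pi_j^\theta$. Since $\rho^2\le6^{-\theta}$ and $|p_0|\le2\rho$, (2.2) yields

$$|p_j|=\rho^{2j}\Phi_j(\rho)|p_0|\le C\big(6^{-j}\pi_j|p_0|\big)^\theta .$$

On the other hand, $4/m_j(1/2)\le6$ and $t_j\le1$. So Lemma 3 gives

$$6^{-j}\pi_j|p_0|\,W_j\le|p_0|\big(W_0+|\dot F|\big)\le5\Delta .$$

For $j<k$ we have $|p_j|\ge(1-\rho)|r_k|$, and the last two estimates give

$$Y_j\le C\Delta\,|p_j|^{1-1/\theta}\le C\Delta\,|r_k|^{1-1/\theta}.$$

By (2.12), $|\dot r_k|\le C\Delta|r_k|^{1-1/\theta}$. Thus the vector $|r_k|^{1/\theta-1}r_k$ changes by at most $C\Delta$ along the segment. The map $v\mapsto|v|^{\theta-1}v$ recovers $r_k$ from this vector, and it is $\theta$-Hölder with a constant independent of the dimension. ∎

For example, take $\rho=0.9$, $a=0.5$, and $\sigma=0.8$ in the bidiagonal matrix. A change of size $O(0.35^k)$ in $r_0$ then changes $r_k$ by at least a constant times $0.72^k$, which is the size of $r_k$ itself.

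## 4. ON GMRES

As observed in [3], the choice $u_k=H_kr_k$ turns the scheme into GMRES for $AH_0$. In our notation this amounts to taking $\xi_k=r_k$. Let $L_k^G(\rho)$ be the constant in (1.3) for this method, with $\tilde E=E$.

**PROPOSITION 4.1.** *Let $0<\rho<1$, $k\geq 1$, and $\Gamma=2\rho/(1-\rho)$. Then*

$$\Gamma^k\le L_k^G(\rho)\le(2+\Gamma)\Gamma^k .$$

*Thus $\sup_kL^G_k(\rho)<\infty$ if and only if $\rho\le1/3$.*

*Proof.* The identity (2.1) remains valid. For the lower bound repeat the proof of Theorem 2.1(c) with $r_0=(I-E)^{-1}e_0$. In each induction step the modulus of the ratio is now multiplied by $(a+\sigma')/(1-a)$.

For the upper bound we may again differentiate at points where $r_k\ne0$. Write

$$r_k=R_k(E)r_0,\qquad R_k(\zeta)=\prod_i\big(1-\tau_i(1-\zeta)\big).$$

The residual is minimal also among complex polynomials. Minimizing over one $\tau_i$ at a time shows that $\tau_i=c^*(I-E)^{-1}c$ for some complex unit vector $c$. As in Lemma 1, $|\tau_i|\le1/(1-\rho)$ and $|1-1/\tau_i|\le\rho$. So each factor of $R_k(E)$ has norm at most $\Gamma$.

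Since $\dot R_k(1)=0$, the vector $\dot R_k(E)r_0$ lies in the span of $c_0,\dots,c_{k-1}$. Hence $|Q_k\dot r_k|\le\Gamma^k|\dot r_0|$, and likewise at the earlier steps.

For $j<k$ the vector $r_j-r_{j+1}$ is a multiple of $c_j$, of length at least $(1-\rho)|r_j|$, and it is orthogonal to $r_k$. Differentiating this orthogonality, and using $Q_kr_k=r_k$ and $|r_k|\le\rho^{k-j}|r_j|$, we get

$$|\langle c_j,\dot r_k\rangle|\le\frac{\rho^{k-j}}{1-\rho}\,(\Gamma^j+\Gamma^{j+1})|\dot r_0|\le2^{j-k}(1+\Gamma)\Gamma^k|\dot r_0| .$$

Summing over $j$ completes the proof. ∎

One step of the Eirola–Nevanlinna method takes two products with $AH_0$, and its $k$th residual is never smaller than the $2k$th residual of GMRES [8]. In worst-case sensitivity the comparison goes the other way. For $\rho\ge1/2$ our bounds give

$$L_k(\rho)\le25\Big(\frac{1-\rho}2\Big)^kL_{2k}^G(\rho),$$

and for $1/3<\rho\le1/2$ only the Eirola–Nevanlinna method is uniformly Lipschitz.

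We have not determined the exact decay rate of $L_k(\rho)$ for $\rho<1/2$, nor the exact value of $\theta(\rho)$ for $\rho>1/2$. The examples apply to complex data as well, but Lemmas 2 and 3 are proved only for real data.
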